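# The Price of Scalability in Bayesian Persuasion for Epidemic Containment on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A government that informs the public about an epidemic rarely knows the contact network. We determine how much this ignorance can cost in the two-state model of Pathak and Kulkarni, when signals are public and the objective is the probability that a random individual is safe. The *price of scalability* is the factor by which the best network-independent policy can fall short of a policy tailored to the network. In the worst case over priors and benefit functions, the price on $n$ nodes is $\frac14\ln n+O(1)$ for a government that expects the best equilibrium. It is $(\frac12+o(1))\ln n$ for one that expects the worst. Announced lotteries over exaggeration policies attain these bounds, with the maximum degree in place of $n$. Even when the network is given, no deterministic polynomial-time algorithm improves the constant $\frac14$ unless $\mathrm P=\mathrm{NP}$, or the constant $\frac12$ unless $\mathrm{NP}=\mathrm{RP}$.

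## 1 Introduction

Public announcements about an epidemic change the precautions that people take. The protection those precautions produce depends on who meets whom, since an individual also benefits from the care taken by its contacts. Contact networks are large and difficult to observe, so a disclosure policy is most useful when it can be designed without them.

Pathak and Kulkarni [12] gave a framework in which this is possible. They combined Bayesian persuasion with a networked public goods game and considered two objectives: aggregate effort, and the probability that a random individual is safe. For aggregate effort, the network contributes only a constant factor, so one policy is optimal on every network. For safety, their conclusions cover less. When the government expects the best equilibrium, they hold in two limiting regimes of the benefit function. When it expects the worst, the proof uses an equilibrium in which everybody contributes, and such an equilibrium need not exist.

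In this paper, we determine how far network-independent design extends for the safety objective. We allow all benefit functions satisfying the assumptions of [12] and ask for a single policy that is approximately optimal on every network.

Our first finding is that the worst-case loss on $n$ nodes is a factor of $\frac14\ln n+O(1)$ for an optimistic government and $(\frac12+o(1))\ln n$ for a pessimistic one. Pessimism thus doubles the price asymptotically. The lower bounds use benefit functions that depend on $n$, and logarithmic losses occur at every fixed prior.

Our second finding is that access to the network does not improve these worst-case constants for a government limited to polynomial-time computation, under standard complexity assumptions.

### 1.1 Related works

The underlying game is due to Bramoullé and Kranton [4]. Pandit and Kulkarni [11] compared its equilibria, and [12] combined their results with the persuasion model of Kamenica and Gentzkow [9]. Public persuasion in network games with binary actions is studied in [5]. Hardness results for signaling in other games appear in [3], and limits on oblivious private signaling without externalities appear in [6].

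Apart from [12], the closest work is that of Babichenko, Talgam-Cohen, Xu and Zabarnyi [2], whose sender does not know the utility of a single receiver with two actions. For monotone utilities, they use lotteries over threshold policies to obtain additive regret at most $1/\mathrm e$, and they find a multiplicative loss that is logarithmic in the inverse prior. We borrow the use of such lotteries, and Example 2 adapts their additive lower bound. In our problem all preferences are known and only the network is hidden. The government's payoff depends on the state, and the loss is unbounded even with two equally likely states.

### 1.2 Organization of the paper

Section 2 fixes notation and Section 3 defines the price of scalability. Section 4 states the results with outlines of their proofs, and Section 5 discusses them. Complete proofs are in Appendix A.

## 2 Preliminaries and notation

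### 2.1 Public goods game on networks

Individuals occupy the $n$ nodes of a graph $G$. Individual $k$ chooses an effort $x_k\ge0$ and receives $b(\mathcal E_k(x))-cx_k$, where $\mathcal E_k(x)=x_k+\sum_{j\in N_k}x_j$ and $b$ is increasing and strictly concave. Suppose $b'(e^*)=c$ for some $e^*>0$, called the unilateral effort. Then the Nash equilibria are the profiles $e^*y$ with $y$ in
$$Y(G)=\{y\ge0:\ \mathcal E_k(y)\ge1\ \text{ and }\ y_k(\mathcal E_k(y)-1)=0\ \text{ for all }k\}.$$
The indicator of every maximal independent set lies in $Y(G)$ [4]. Every $y\in Y(G)$ satisfies $\sum_ky_k\le\alpha(G)$, the independence number [11].

We call $\mathcal E_k(y)$ the *coverage* of $k$. It lies in $[1,d]$ when all degrees are at most $d$, where $d\ge1$. For a continuous function $g$, put
$$\Phi_G^+(g)=\max_{y\in Y(G)}\frac1n\sum_kg(\mathcal E_k(y)),\qquad \Phi_G^-(g)=\min_{y\in Y(G)}\frac1n\sum_kg(\mathcal E_k(y)).$$
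Both functionals are monotone in $g$. Both satisfy $\Phi(\lambda g+z)=\lambda\Phi(g)+z$ for constants $\lambda\ge0$ and $z$.

### 2.2 Bayesian persuasion

The infection level is high ($h$) with prior probability $p\in(0,1)$ and low ($l$) otherwise. A public signaling policy is identified with the distribution $\tau$ of the posterior probability $\mu$ of $h$. The feasible distributions are exactly those with mean $p$ [9].

For $\mu\in[p,1]$, the *exaggeration policy* $X_\mu$ induces posterior $\mu$ with probability $p/\mu$ and posterior $0$ otherwise. Its endpoints are no disclosure ($X_p$) and full disclosure ($X_1$). A lottery over policies, with its outcome announced, is again a policy.

## 3 Model

### 3.1 Setting

An *environment* consists of a prior $p$, a cost $c>0$ and benefit functions $b_h,b_l:[0,\infty)\to[0,1)$, which give the probability of being safe in each state. These functions are continuously differentiable, strictly increasing and strictly concave. They tend to $1$ and satisfy $b_h<b_l$.

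At belief $\mu$, the public plays the game with benefit $b_\mu=\mu b_h+(1-\mu)b_l$ and unilateral effort $e^*(\mu)$. Every environment is required to satisfy the two assumptions of [12].

**Assumption 1.** The function $e^*(\mu)$ is strictly increasing.

**Assumption 2.** We have $c<b_l'(0)$, so that $e^*(0)>0$.

An individual with coverage $t$ is safe with probability
$$f_\mu(t)=b_\mu\big(t\,e^*(\mu)\big).$$
The safety objectives of the optimistic ($+$) and pessimistic ($-$) governments, and their optimal values, are therefore
$$\mathcal O_G^\pm(\tau)=\mathbb E_{\mu\sim\tau}\big[\Phi^\pm_G(f_\mu)\big],\qquad \mathrm{OPT}^\pm_G=\max_\tau\mathcal O^\pm_G(\tau).$$
Two signals suffice to attain the maximum, so this is the optimum studied in [12].

### 3.2 Network-independent policies

**Definition 1 (Price of scalability).**
$$\rho^\pm(n)=\sup_{\text{environments}}\ \inf_\tau\ \max_{G:\,|V(G)|=n}\ \frac{\mathrm{OPT}^\pm_G}{\mathcal O^\pm_G(\tau)}.$$

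The policy may depend on the environment and on $n$, and it may use any number of signals. The corresponding price for aggregate effort is $1$ [12].

## 4 Results

### 4.1 Guarantees for network-independent policies

**Theorem 1.** (Randomized exaggeration) Fix an environment, an integer $d\ge2$ and $\eta>0$. There are finite lotteries $\tau^+$ and $\tau^-$ over exaggeration policies such that the following hold on every network $G$ of maximum degree at most $d$.

1. (Optimistic government) $\ \mathrm{OPT}^+_G\le(1+\eta)\big(\tfrac14\ln d+2\big)\,\mathcal O^+_G(\tau^+)$.
2. (Pessimistic government) $\ \mathrm{OPT}^-_G\le(1+\eta)\big(\tfrac12\ln d+5\big)\,\mathcal O^-_G(\tau^-)$.

The proof places the relevant policies on an interval so that nearby policies can substitute for each other. Hedging over an interval of length $\ell$ costs a factor $1+\ell/4$. The optimist hedges over the logarithm of the coverage, which gives $\ell=\ln d$. The pessimist hedges over $\ln\big(e^*(\mu)/(1-\mu)\big)$, which gives $\ell=2\ln d$.

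### 4.2 Matching lower bounds

**Theorem 2.** (Limits of network-independent policies) In each case below there is an environment with prior $p$, depending on $n$, in which every policy $\tau$ suffers the stated loss on some connected $n$-node network $G$.

1. (Optimistic government, small prior) For $n\ge2$ and $p\le n^{-1/2}$,
$$\mathrm{OPT}^+_G/\mathcal O^+_G(\tau)\ge\tfrac14(\ln n-1).$$
2. (Optimistic government, fixed prior) For fixed $p\in(0,1)$ and $n\to\infty$,
$$\mathrm{OPT}^+_G/\mathcal O^+_G(\tau)\ge\big(\tfrac16-o(1)\big)\ln n.$$
3. (Pessimistic government, fixed prior) For fixed $p\in(0,1)$ and $n\to\infty$,
$$\mathrm{OPT}^-_G/\mathcal O^-_G(\tau)\ge\big(\tfrac12-o(1)\big)\ln n.$$

The proof builds a family of networks, each of which rewards a different amount of exaggeration. In part 3, each network has two groups, and the worst equilibrium leaves only one of them with high coverage. The first group's coverage is worth little when the government exaggerates too much, and the second's when it exaggerates too little.

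Together, Theorems 1 and 2 determine the price.

**Corollary 1.** For $n\ge2$, $\ \frac14\ln n-\frac14\le\rho^+(n)\le\frac14\ln n+2$. Moreover, $\rho^-(n)=\big(\frac12+o(1)\big)\ln n$.

### 4.3 Policies computed from the network

Now consider deterministic algorithms that receive both the environment and the network, and return a finite list of rational posteriors and probabilities. It suffices to consider environments with $e^*(1)\le1$ and piecewise linear marginal benefits on $[0,n]$, specified by rational data. Values outside $[0,n]$ then play no role.

**Theorem 3.** (Limits of efficient policies) Fix $\varepsilon>0$.

1. (Optimistic government) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\mathrm{OPT}^+_G/\mathcal O^+_G(\tau)\le(\frac14-\varepsilon)\ln n$ for all large $n$.
2. (Pessimistic government) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees $\mathrm{OPT}^-_G/\mathcal O^-_G(\tau)\le(\frac12-\varepsilon)\ln n$ for all large $n$, even when $p=\frac12$.

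Hardness of computing the optimal value would not imply this theorem. For aggregate effort, the optimistic value is proportional to $\alpha(G)$, yet the optimal policy ignores $G$. Our reductions instead make the right amount of exaggeration encode part of a satisfying assignment, which can then be recovered from the policies alone.

### 4.4 Illustration of main results

Both examples use Lemmas 2 and 3 of the appendix.

**Example 1.** Let $G$ be a triangle with one pendant node attached to each of two of its corners. Lemma 2 gives
$$\Phi^-_G(f_\mu)=\tfrac45\,b_\mu(e^*(\mu))+\tfrac15\,b_\mu(2e^*(\mu))>b_\mu(e^*(\mu)).$$
So the identity $\Phi^-_G(f_\mu)=b_\mu(e^*(\mu))$ behind Theorem 1(3) of the arXiv version of [12] needs a hypothesis. Since $b_\mu$ is strictly increasing, the identity holds exactly when some equilibrium gives every node coverage $1$.

**Example 2.** The loss can also be large in absolute terms. Fix $p\le1/\mathrm e$ and a large integer $k$. By Lemma 3 with $c$ near $1$, we can make $f_\mu(t)$ arbitrarily close to $\min(1,t\mu^k)$ for $t\le n$.

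Let $\theta=p$ with probability $1/\mathrm e$, and otherwise let $\theta$ be uniform on $[p,\mathrm ep]$. Then $\Pr(\theta\le\mu)\le\mu/(\mathrm ep)$ and $\mathbb E[p/\theta]=2/\mathrm e$. Given $\theta$, take the network of Lemma 2 with $k$ equal blocks, $|Q_0|\le k$, and every $t_i$ equal to $t=\lfloor\theta^{-k}\rfloor$. For large $n$, both $\Phi_G^\pm(f_\mu)$ lie between $(1-2/k)f_\mu(t)$ and $f_\mu(t)$.

Up to the approximation error, the tailored policy $X_\theta$ earns on average at least $(1-2/k)\,\mathbb E[(p/\theta)(1-\theta^k)]$, which tends to $2/\mathrm e$. On the other hand,
$$\mathbb E_\theta\min\big(1,(\mu/\theta)^k\big)=\int_0^1\Pr(\theta\le\mu z^{-1/k})\,dz\le\frac{k}{k-1}\cdot\frac{\mu}{\mathrm ep},$$
so a fixed policy earns on average at most $k/((k-1)\mathrm e)$. Under either attitude, the unavoidable loss in the probability of being safe can therefore be made at least $1/\mathrm e-\varepsilon$, for any $\varepsilon>0$.

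## 5 Discussion and Conclusion

### 5.1 Policy implications

Knowledge of the network has no value for choosing a public policy that maximizes effort, but it can have substantial value for one that maximizes safety. The network decides how many contributions each person pools, and hence how much individual effort is worth inducing. A government that knows only a bound on the number of contacts can hedge by varying the strength of its warnings. Its guarantee then does not deteriorate as the population grows.

### 5.2 Conclusions

We determined the worst-case price of scalability for the safety objective to leading order under both attitudes. Under standard complexity assumptions, efficient use of the network cannot improve either leading constant. Our lower bounds rely on specially constructed benefit functions, and particular families may have a much smaller price. For an optimistic government with a fixed prior, we have only located the constant between $\frac16$ and $\frac14$.

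## A Analysis and proofs of results

### A.1 Preliminary analysis

The first lemma is the hedging step. The measure in its proof is the one used to compute the magnitude of an interval [14].

**Lemma 1.** (Hedging on an interval) Let $x_1,\dots,x_m$ lie in an interval of length $\ell$. Let $M$ be a nonnegative matrix with $M_{ij}M_{ji}\ge\exp(-|x_i-x_j|)$ for all $i,j$. Then there is $\sigma\ge0$ with $\sum_i\sigma_i=1+\ell/4$ and $\sum_i\sigma_iM_{ij}\ge1$ for every $j$.

*Proof.* Take the interval to be $[0,\ell]$. The kernel $\exp(-|x-z|/2)$ is positive definite, and we write $\langle\cdot,\cdot\rangle$ for the form it defines on measures. Let $\omega$ be one quarter of Lebesgue measure plus atoms of mass $\frac12$ at both endpoints. Direct integration gives $\int\exp(-|x-z|/2)\,d\omega(z)=1$ for all $x\in[0,\ell]$.

Hence $\langle\omega,\omega\rangle=1+\ell/4$, and $\langle\lambda,\omega\rangle=1$ for every probability distribution $\lambda$ on the points $x_i$. The AM–GM and Cauchy–Schwarz inequalities give
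$$\sum_{i,j}\lambda_i\lambda_jM_{ij}\ge\langle\lambda,\lambda\rangle\ge\frac1{1+\ell/4}.$$
So the matrix game $M$ has value at least $1/(1+\ell/4)$. Rescale an optimal strategy of the row player. ∎

The next lemma describes the networks used in Theorem 2.

**Lemma 2.** (Split networks) Let $G$ consist of a clique $Q$, partitioned into nonempty blocks $Q_0,\dots,Q_k$, and disjoint sets $S_1,\dots,S_k$ with $|S_i|=t_i-1$. The neighbourhood of each node of $S_i$ is exactly $Q_i$. For nondecreasing $g$, put $\gamma_i=|Q_i|/n$ and $\Delta_i=\gamma_i(g(t_i)-g(1))$. Then
$$\Phi^+_G(g)=g(1)+\sum_{i\ge1}\Delta_i,\qquad\Phi^-_G(g)=g(1)+\sum_{i\ge1}\Delta_i-\max_{i\ge1}\Delta_i.$$

*Proof.* A block with $t_i=1$ can be merged into $Q_0$, so assume $t_i\ge2$. Let $q_i$ be the total effort of $Q_i$ in some $y\in Y(G)$. The coverage of a node of $Q_0$ shows that $\sum_iq_i\ge1$. A contributing node of $Q$ has coverage $1$, so $\sum_iq_i=1$.

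Each node of $S_i$ therefore exerts $1-q_i$ and has coverage $1$. For $i\ge1$, each node of $Q_i$ has coverage $1+(t_i-1)(1-q_i)$, so $q_i>0$ forces $q_i=1$. Thus a single block supplies all the effort of $Q$. Every block occurs in this role, since each of its nodes extends to a maximal independent set. The formulas follow. ∎

It is convenient to construct environments in an idealized form. A *blueprint* consists of:

- a nondecreasing Lipschitz function $\hat e:[0,1]\to[0,1]$ with $\hat e(0)=0$;
- concave, nondecreasing, piecewise linear functions $B_h\le B_l$ on $[0,\infty)$, both equal to $x$ on $[0,1]$.

We put $\hat f_\mu(t)=\mu B_h(t\hat e(\mu))+(1-\mu)B_l(t\hat e(\mu))$.

**Lemma 3.** (Realizing a blueprint) Fix a blueprint, a prior, $n\ge2$, $\eta>0$ and $0<c<1/B_l(n)$. There is an environment with this prior and cost $c$ such that $|f_\mu(t)/c-\hat f_\mu(t)|\le\eta$ for all $\mu\in[0,1]$ and $t\in[1,n]$.

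*Proof.* Let $\delta>0$ be small. Choose a strictly increasing piecewise linear $\tilde e:[0,1]\to(0,1)$ within $\delta$ of $\hat e$. Extend its inverse to a strictly increasing piecewise linear function $\chi:[0,n]\to[-1,2]$.

For $\iota\in\{h,l\}$, let $D_\iota(x)$ be the larger of $3\delta$ and the average of $B_\iota'$ over $[x-\delta,x]$, taking $B'_\iota=1$ at negative arguments. This function is continuous and nonincreasing, equals $1$ on $[0,1]$, and satisfies $\int_0^n|D_\iota-B'_\iota|\le4n\delta$. On $[0,n]$ define
$$b_h'=c\big(D_h+\delta(1-\chi)\big),\qquad b_l'=c(D_l-\delta\chi),\qquad b_h(0)=0,\qquad b_l(0)=13cn\delta.$$
Both derivatives are positive and strictly decreasing. We have $|b_h/c-B_h|\le6n\delta$ and $7n\delta\le b_l/c-B_l\le19n\delta$, so $b_h<b_l<1$ for small $\delta$.

On $[0,1]$ we have $b_\mu'=c(1+\delta(\mu-\chi))$. Hence $e^*=\tilde e$, and both assumptions hold. Since $B_h$ and $B_l$ are $1$-Lipschitz, $|f_\mu/c-\hat f_\mu|\le20n\delta$ on $[1,n]$.

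Finally, for $z\ge0$ put
$$1-b_l(n+z)=(1-b_l(n))\mathrm e^{-\kappa z},$$
$$1-b_h(n+z)=(1-b_l(n))\mathrm e^{-\kappa_1z}+(b_l(n)-b_h(n))\mathrm e^{-\kappa_2z}.$$
Choose $\kappa$ to match $b_l'(n)$, then $\kappa_1\in(0,\kappa]$ small, and then $\kappa_2>0$ to match $b_h'(n)$. The extended functions have all the required properties. ∎

For the blueprints used in Section A.4, with $c=1/(2n)$ and $\eta=n^{-3}$, this construction takes time polynomial in $n$.

### A.2 Proof of Theorem 1

For $0\le\mu\le\nu<1$ and $t\ge1$,
$$\frac{1-\nu}{1-\mu}\le\frac{f_\nu(t)}{f_\mu(t)}\le\frac{e^*(\nu)}{e^*(\mu)}.\tag{1}$$
The left inequality holds because $f_\mu(t)/(1-\mu)=\frac{\mu}{1-\mu}b_h(te^*(\mu))+b_l(te^*(\mu))$ increases with $\mu$. The right one holds because $b_\nu\le b_\mu$ and $b_\mu$ is concave and nonnegative.

Fix an attitude and a network, and drop them from the notation. For $\mu\in[p,1]$ put
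$$g_\mu=\frac p\mu f_\mu,\qquad W(\mu)=\Phi(g_\mu),\qquad W^*=\max_{\mu\in[p,1]}W(\mu).$$
Then $\mathcal O(X_\mu)\ge W(\mu)$. For every $\mu\in[0,1]$,
$$\Phi(f_\mu)\le\frac{1-\mu}{1-p}W(p)+\frac\mu pW^*.$$
Indeed, the first term suffices for $\mu\le p$ by (1), and the second suffices for $\mu\ge p$. Taking expectations gives $\mathrm{OPT}\le W(p)+W^*$.

It remains to find a finitely supported measure $\sigma$ on $[p,1]$, independent of the network, with
$$(1+\eta)\int W\,d\sigma\ge W^*.\tag{2}$$
Add a unit atom at $p$ to $\sigma$, normalize, and play $X_\mu$ with $\mu$ drawn from the result. This loses a factor of at most $(1+\eta)(1+|\sigma|)$, where $|\sigma|$ is the total mass.

**Part 1.** Let $\bar g(t)=\max_{\mu\in[p,1]}g_\mu(t)$. Choose $1=t_1<\dots<t_m=d$ with consecutive ratios at most $1+\eta$, and let $\mu_i$ attain $\bar g(t_i)$. Each $g_\mu$ is nonnegative, increasing and concave on $[0,\infty)$, so
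$$M_{ij}:=\frac{g_{\mu_i}(t_j)}{\bar g(t_j)}\ge\frac{\bar g(t_i)}{\bar g(t_j)}\min\Big(1,\frac{t_j}{t_i}\Big).$$
Lemma 1 applies with $x_i=\ln t_i$. It gives a measure $\sigma$ of mass $1+\frac14\ln d$ on the points $\mu_i$ such that $\int g_\mu(t_j)\,d\sigma\ge\bar g(t_j)$ for all $j$.

Rounding $t$ down to the grid shows that $(1+\eta)\int g_\mu(t)\,d\sigma\ge\bar g(t)$ on $[1,d]$. Let $y$ be an equilibrium attaining $W^*$. Since $\Phi^+$ is a maximum,
$$(1+\eta)\int W\,d\sigma\ge\frac{1+\eta}n\sum_k\int g_\mu(\mathcal E_k(y))\,d\sigma\ge\frac1n\sum_k\bar g(\mathcal E_k(y))\ge W^*.$$

**Part 2.** Let $\mu_a$ maximize $g_\mu(1)$ over $[p,1]$, so that $g_\mu(1)\le W(\mu_a)$ for all such $\mu$. Since $b_h'(e^*(1))=c$,
$$b_l(x)\ge b_h(x)\ge cx\qquad\text{for }x\le e^*(1).\tag{3}$$
We cover $[p,1]$ by three closed regions, ignoring any that is empty.

*Region 1: $d\,e^*(\mu)\le e^*(1)$.* By (3) and concavity,
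$$cte^*(\mu)\le f_\mu(t)\le f_\mu(1)+cte^*(\mu)\qquad\text{for }t\in[1,d].$$
Let $\mu_b$ maximize $e^*(\mu)/\mu$ in this region. Then $g_\mu(t)\le g_\mu(1)+g_{\mu_b}(t)$. The first summand does not depend on $t$, so $W(\mu)\le W(\mu_a)+W(\mu_b)$.

*Region 2: $1-\mu\le1/d$.* Write $s=(1-\mu)/\mu$ and $x=e^*(\mu)$. For $t\in[1,d]$ we have $s(t-1)\le1$. Also $b_l'(x)\le c$, because $x\ge e^*(0)$. By concavity and (3),
$$s\,b_l(tx)\le s\,b_l(x)+cx\le s\,b_l(x)+b_h(x)=g_\mu(1)/p.$$
Thus $g_\mu(t)=p\,b_h(tx)+ps\,b_l(tx)\le g_1(t)+g_\mu(1)$, which gives $W(\mu)\le W(1)+W(\mu_a)$.

*Region 3: $d\,e^*(\mu)\ge e^*(1)$ and $1-\mu\ge1/d$.* By compactness, there are points $\mu_1,\dots,\mu_m$ of the region such that every $\mu$ in it satisfies $g_\mu\le(1+\eta)g_{\mu_j}$ on $[1,d]$ for some $j$. Put
$$x_i=\ln\frac{e^*(\mu_i)}{1-\mu_i},\qquad M_{ij}=\min_{t\in[1,d]}\frac{g_{\mu_i}(t)}{g_{\mu_j}(t)}.$$
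Every $x_i$ is within $\ln d$ of $\ln e^*(1)$, and (1) gives $M_{ij}M_{ji}\ge\exp(-|x_i-x_j|)$. Lemma 1 supplies weights $\sigma_i$ of total mass $1+\frac12\ln d$. Since $W(\mu_i)\ge M_{ij}W(\mu_j)$, we obtain $\sum_i\sigma_iW(\mu_i)\ge W(\mu_j)$ for every $j$.

Adding unit atoms at $\mu_a$, $\mu_b$ and $1$ to these weights gives (2) with $|\sigma|\le4+\frac12\ln d$. ∎

### A.3 Proof of Theorem 2

We compute objectives with $\hat f$ in place of $f$. For fixed $n$, Lemma 3 reproduces all the ratios below with arbitrarily small error, uniformly over policies. Write
$$w_\mu=\hat f_\mu/\mu,\qquad r=\frac\mu{1-\mu}\in(0,\infty],\qquad\Lambda(x)=\min(x,1/x).$$
The posterior $\mu=0$ contributes nothing, since $\hat f_0=0$.

Say that a network *fits* a function $u$ if there is $v>0$ such that $\Phi_G(w_\mu)\le v\,u(\mu)$ for all $\mu>0$, and $\Phi_G(w_\mu)\ge v$ for some $\mu\ge p$. The second condition gives $\mathrm{OPT}_G\ge pv$ through the policy $X_\mu$. Hence
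$$\frac{\mathcal O_G(\tau)}{\mathrm{OPT}_G}\le\xi_u(\tau):=\frac1p\,\mathbb E_\tau[\mu\,u(\mu)].\tag{4}$$
We call $\xi_u(\tau)$ the *score* of $u$. Since $\mathbb E_\tau[\mu]=p$, for any positive weights $\lambda_j$,
$$\sum_j\lambda_ju_j\le Z\ \text{ pointwise}\quad\Longrightarrow\quad\min_j\xi_{u_j}(\tau)\le\frac Z{\sum_j\lambda_j}.\tag{5}$$

**Part 1.** Take $\hat e(\mu)=\mu^2$ and $B_h=B_l=\min(x,1)$. Then $w_\mu(t)=\sqrt t\,\Lambda(\mu\sqrt t)$.

For integers $1\le t<n$, let $G_t$ be the split network with $|Q_0|=1$, $|Q_1|=n-t$ and $t_1=t$. By Lemma 2,
$$(1-t/n)\,w_\mu(t)\le\Phi^+_{G_t}(w_\mu)\le w_\mu(t).\tag{6}$$
Since $t^{-1/2}\ge p$, the network $G_t$ fits $u_t=\Lambda(\mu\sqrt t)/(1-t/n)$. Take $\lambda_t=(1-t/n)/t$. The function $\Lambda(\mu\sqrt t)/t$ decreases in $t$, so
$$\sum_t\lambda_tu_t\le\int_0^\infty\Lambda(\mu\sqrt t)\,\frac{dt}t=4,\qquad\sum_t\lambda_t=\sum_{t=1}^n\frac1t-1>\ln n-1.$$
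Now apply (4) and (5). The strict inequality absorbs the error from Lemma 3.

**Part 2.** Let $L=n^{1/3}$, and take $\hat e=\min(1,r^2/L^2)$, $B_h=\min(x,1)$ and $B_l=\min(x,L)$. Consider integers $t\in[L\ln n,\ n/\ln n]$ and put $r_t=\sqrt{n/t}$. For large $n$ we have $p/(1-p)\le r_t\le L$. Moreover,
$$w_\mu(t)\le1+\min(tr/L^2,\ L/r)=1+\sqrt{t/L}\;\Lambda(r/r_t),$$
and $w_\mu(t)\ge\sqrt{t/L}$ at $r=r_t$.

Inequality (6) holds for this blueprint too, so $G_t$ fits $u_t=\big(\Lambda(r/r_t)+\sqrt{L/t}\big)/(1-t/n)$. With the same weights, $\sum_t\lambda_tu_t\le4+o(1)$ and $\sum_t\lambda_t=(\frac23-o(1))\ln n$. Apply (4) and (5).

**Part 3.** *The blueprint.* For a large integer $T$, set
$$K=\lceil\ln^3T\rceil,\qquad J=\big\lceil\sqrt{2\log_2T}\big\rceil,\qquad R=2^JK,\qquad U=2RK^JT=T^{1+o(1)}.$$
Take $\hat e=\min(1,r/T)$ and $B_h=\min(x,K)$. Let $B_l$ start from $0$ with slope $1$, and divide its slope by $K$ at each of $R,R^2,\dots,R^J$. For $1\le j\le J$ and $x\ge0$,
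$$B_l(R^j)\ge K^{1-j}R^j,\qquad B_l(x)\le B_l(R^j)+K^{-j}x\le B_l(R^j)\Big(1+\frac x{KR^j}\Big).\tag{7}$$
Since $B_h,B_l\le x$, we also have
$$w_\mu(t)=B_h(t\hat e)+\frac{B_l(t\hat e)}r\le t\,\min\Big(2,\frac{1+r}T\Big).\tag{8}$$

*The two groups.* Fix target odds $a\in[K,T]$. Let $j\ge1$ be least with $B_l(R^j)\ge K^2a$. It exists because $B_l(R^J)\ge K2^{J^2}\ge KT^2$.

We have $R^j/a\le RK^J$. This is clear for $j=1$, and otherwise it follows from $K^{2-j}R^{j-1}\le B_l(R^{j-1})<K^2a$. For $n\ge8U$, define
$$A=\frac{B_l(R^j)}a,\qquad t_1=\Big\lceil\frac{KT}a\Big\rceil,\qquad t_2=\Big\lceil\frac{R^jT}a\Big\rceil,\qquad\gamma_1=\frac{\lceil n/4\rceil}n,\qquad\gamma_2=\frac{\lceil nK/(4A)\rceil}n.$$
Then $K^2\le A\le U$, $\ 2\le t_1,t_2\le U$, and $K/4\le\gamma_2A\le K/4+1$.

At $r=a$ we have $w_\mu(t_1)\ge B_h(K)=K$ and $w_\mu(t_2)\ge B_l(R^j)/a=A$. For every $r$, (8) and (7) respectively give
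$$w_\mu(t_1)\le(K+1)\Big(\frac ra+\frac1K\Big),\qquad w_\mu(t_2)\le K+\frac{Aa}r+\frac{2A}K\le A\Big(\frac ar+\frac3K\Big).$$
Use the first bound when $r\le a$ and the second when $r\ge a$. Writing $\Gamma_a(\mu)=\min_{i=1,2}\gamma_iw_\mu(t_i)$, we obtain
$$\Gamma_a(\mu)\le\frac K4\Lambda(r/a)+O(1)\ \text{ for all }\mu>0,\qquad\Gamma_a(\mu)\ge\frac K4\ \text{ at }r=a,\tag{9}$$
with an absolute implied constant.

*The networks.* Given $n$, choose the largest $T$ with $8U\le n$, so that $\ln T=(1-o(1))\ln n$. Let $G_a$ be the split network with the parameters $t_i$ and $\gamma_i$ above. The sets $Q_1,Q_2,S_1,S_2$ use fewer than $n$ nodes, and $Q_0$ takes the rest. By Lemma 2 and (8),
$$\Phi^-_{G_a}(w_\mu)=\min_{i=1,2}\big[(1-\gamma_i)w_\mu(1)+\gamma_iw_\mu(t_i)\big]\in[\Gamma_a(\mu),\ \Gamma_a(\mu)+2].$$
For large $n$ we have $K\ge p/(1-p)$, so $G_a$ fits $u_a=\Lambda(r/a)+O(1/K)$.

Give weight $\lambda_a=1/a$ to each integer $a\in[K,T]$. The function $\Lambda(r/a)/a$ is nonincreasing in $a$ and has integral at most $2$. Hence $\sum_a\lambda_au_a\le2+o(1)$, while $\sum_a\lambda_a=(1-o(1))\ln n$. Apply (4) and (5). ∎

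### A.4 Proof of Theorem 3

We use three known results.

- **(F1)** [8, 15] For every $\delta>0$, it is NP-hard to distinguish $N$-node graphs with $\alpha\ge N^{1-\delta}$ from those with $\alpha\le N^\delta$.
- **(F2)** [1] There is a constant $d_0$ such that, for every $t$, one can construct in polynomial time a $d_0$-regular multigraph on $t$ nodes whose nontrivial normalized eigenvalues have absolute value at most $\frac12$.
- **(F3)** [13] If a polynomial-time algorithm accepts every CNF formula with exactly one satisfying assignment and rejects every unsatisfiable one, then $\mathrm{NP}=\mathrm{RP}$.

In (F1) we may assume that $N$ depends only on an upper bound for the input size. To arrange this, start with a smaller $\delta$, take a lexicographic power, and pad with nodes adjacent to all others.

**Eliminating prefixes.** We use a pruning argument in the style of [10]. Let $z$ be the lexicographically largest satisfying assignment of a CNF formula $\varphi$. Let $m\ge2$ be polynomially bounded in the size of $\varphi$. An *eliminator* is a polynomial-time procedure that receives $\varphi$ and strings $z_1<\dots<z_m$ of equal length. Whenever some $z_{j^*}$ is a prefix of $z$, it returns an index different from $j^*$.

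An eliminator finds $z$ in polynomial time. Keep a list containing a prefix of $z$, starting from the empty string. Extend every entry by both possible bits, and apply the eliminator until fewer than $m$ entries remain. Repeat to full length and test the survivors. Thus an eliminator gives $\mathrm P=\mathrm{NP}$. By (F3), one that is correct on uniquely satisfiable formulas gives $\mathrm{NP}=\mathrm{RP}$. Formulas of bounded size can be solved directly.

Fix a small rational $\delta>0$. In both parts we take a maximal geometric progression $a_1<\dots<a_m$ of ratio $1+\delta$ in an interval $[a_1,a_1\mathrm e^\ell]$. Then $m\ge\ell/\delta$ and $\sum_j\Lambda(x/a_j)\le2(1+\delta)/\delta$ for every $x$. For either $u_j=\Lambda(\mu a_j)$ or $u_j=\Lambda(r/a_j)$, (5) gives
$$\min_j\xi_{u_j}(\tau)\le2(1+\delta)/\ell.\tag{10}$$
Our eliminator builds a network, runs the assumed algorithm to get $\tau$, and returns an index of least score. The environment comes from Lemma 3 with $c=1/(2n)$ and $\eta=n^{-3}$. This changes the ratios $\mathcal O_G/\mathrm{OPT}_G$ below by $O(n^{-2})$.

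**Part 1.** Use the blueprint of Theorem 2(1), with $p=1/n$. The NP statement "$\varphi$ has a satisfying assignment whose prefix is at least $z_j$" holds exactly when $j\le j^*$. Apply (F1) to it to obtain a graph $F_j$ on $\{1,\dots,N\}$.

Powers of the graphs in (F2) give, for every $t$, a regular multigraph on $\mathbb Z_t$ with nontrivial normalized eigenvalues at most $N^{-\delta}$ in absolute value. Its degree is at most $N^{C\delta}$, where $C$ is an absolute constant. A set of density $\beta$ in this graph has a neighbourhood of density at least $\beta/(\beta+N^{-2\delta})$. This is Tanner's bound, obtained by applying Cauchy–Schwarz to the image of the set's indicator under the normalized adjacency matrix.

Take the progression between $\lceil N^{(C+1)\delta/2}\rceil$ and $N^{1/2}$, and put $t_j=\lceil a_j^2\rceil\le N$. Define a graph $H_j$ as follows.

- Its nodes are the pairs $(x,i)$, where $x$ is a node of $F_j$ and $i$ is a neighbour of $x\bmod t_j$ in the multigraph on $\mathbb Z_{t_j}$.
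- Distinct nodes $(x,i)$ and $(x',i')$ are adjacent if $i=i'$ or if $xx'$ is an edge of $F_j$.

Then $H_j$ has at most $N^{1+C\delta}$ nodes, and $\alpha(H_j)\le\min\big(t_j,\ N^{C\delta}\alpha(F_j)\big)$. In particular, $\alpha(H_j)\le t_1$ for $j>j^*$.

For $j\le j^*$, an independent set of size at least $N^{1-\delta}$ in $F_j$ meets at least $t_jN^{-\delta}/2$ residues. These residues have at least $(1-2N^{-\delta})t_j$ neighbours $i$. Choosing one corresponding pair $(x,i)$ for each gives $\alpha(H_j)\ge(1-2N^{-\delta})t_j$.

Form $G$ from $H_1,\dots,H_m$ and a clique $Q$ by adding all edges between different parts. Choose $|Q|$ so that $n=\lceil N^{1+(C+1)\delta}\rceil$. Since $m=O(\ln N)$, we have $|Q|=(1-o(1))n$. Also
$$\alpha(G)=\max_j\alpha(H_j)=(1+o(1))\,a_{j^*}^2.$$
No coverage exceeds the total effort, which is at most $\alpha(G)$. A maximum independent set gives coverage $\alpha(G)$ to all of $Q$. Therefore, uniformly in $\mu$,
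$$\Phi^+_G(w_\mu)=(1+o(1))\,a_{j^*}\Lambda(\mu a_{j^*}).$$

By (4), the algorithm's guarantee forces the score of $j^*$ to be at least $(1-o(1))/\big((\frac14-\varepsilon)\ln n\big)$. Since $\ell=(\frac12-O(\delta))\ln n$, (10) bounds the least score by $(4+O(\delta))/\ln n$. For small $\delta$ and large formulas, the returned index differs from $j^*$.

**Part 2.** Assume that $z$ is the only satisfying assignment. Add to $\varphi$ a clause saying that the assignment does not begin with $z_j$. Then add one new variable positively to every clause, and add its negation as a unit clause. The resulting formula $\psi_j$ is unsatisfiable exactly when $j=j^*$. It always has an assignment that violates exactly one clause.

Let $s$ bound the numbers of variables, clauses and literal occurrences of every such formula, in terms of the size of $\varphi$ alone. Use the blueprint of Theorem 2(3) with $T=s^{\lceil1/\delta\rceil}$ and $p=\frac12$. Take the progression in $[K,T]$.

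For each $j$, build a graph $G_j$ on $n_0=16sU$ nodes, using the values $t_i,\gamma_i$ for target $a_j$ and size $n_0$. The replication of clause nodes follows [7].

- Each variable has two adjacent literal nodes, and each literal node has two pendant leaves.
- There is a clique $Q=Q_0\cup Q_1\cup Q_2$ with $|Q_i|=\gamma_in_0$ for $i=1,2$. The nonempty block $Q_0$ brings the total size to $n_0$.
- For each clause $\mathcal C$ and $i=1,2$, there is a set $S_{i,\mathcal C}$ of $t_i-1$ nodes. Each is adjacent exactly to $Q_i$ and to the literals of $\mathcal C$.

*Lower bound for $j^*$.* Consider any $y\in Y(G_{j^*})$. The leaves of a literal $x$ each exert $1-y_x$. If $y_x>0$, then $1=\mathcal E_x(y)\ge y_x+2(1-y_x)$. So $y_x=1$ and the opposite literal exerts nothing. The contributing literals thus form a consistent partial assignment, and some clause $\mathcal C$ contains none of them.

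As in Lemma 2, the total effort of $Q$ is $1$, and each node of $S_{i,\mathcal C}$ exerts $1-q_i$. The nodes of $Q_i$ have coverage at least $1+(t_i-1)(1-q_i)$, so $q_1,q_2\in\{0,1\}$. At least one of them is $0$, and that block has coverage at least $t_i$. Hence $\Phi^-_{G_{j^*}}(w_\mu)\ge\Gamma_{a_{j^*}}(\mu)$.

*Upper bounds.* Fix $j$, an assignment and $i\in\{1,2\}$. Take the true literals, the leaves of the false literals, one node of $Q_{3-i}$, and the sets $S_{i,\mathcal C}$ for all violated clauses $\mathcal C$. These nodes form a maximal independent set.

In the resulting equilibrium, $Q_i$ has coverage $1$ if no clause is violated and $t_i$ if exactly one is. The rest of $Q$ has coverage $1$. The graph $G_j-Q$ has $O(n_0)$ edges and only one node of $Q$ contributes, so the coverages outside $Q$ sum to $O(n_0)$. Since $w_\mu(t)\le2t$ by (8),
$$\Phi^-_{G_j}(w_\mu)=O(1)\ \text{ for }j\ne j^*,\qquad\Phi^-_{G_{j^*}}(w_\mu)\le\Gamma_{a_{j^*}}(\mu)+O(1).$$

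*The eliminator.* Let $G$ be the disjoint union of the $G_j$, so that $n=mn_0$ and $\Phi^-_G=\frac1m\sum_j\Phi^-_{G_j}$. By (9), $G$ fits $\Lambda(r/a_{j^*})+O(m/K)$. Here $m/K=o(1/\ln n)$, because $m=O(\ln T)$.

By (4), the algorithm's guarantee forces the score of $j^*$ to be at least $(1-o(1))/\big((\frac12-\varepsilon)\ln n\big)$. Since $\ell=\ln(T/K)\ge(1-O(\delta))\ln n$, (10) bounds the least score by $(2+O(\delta))/\ln n$. For small $\delta$ and large formulas, the returned index differs from $j^*$. ∎
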